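# Exact Learning of the Markov Blanket with Tests of Optimal Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact algorithms such as IAMB, PCMB and IPC-MB discard a variable only after separating it from the target. They may therefore condition on almost all $n$ variables, even when the target and its children have at most one parent each. We show that this is avoidable. Suppose that the target and each of its children have at most $d$ parents, where $d\ge1$ is known and the rest of the network is arbitrary. Under faithfulness, the independence tests that involve the target and condition on at most $d$ variables determine the Markov blanket exactly, whatever its size. The result extends to hidden confounders, provided that every family containing the target has at most $d+1$ members, a family being a confounded component together with its parents. One data pass answers all the tests. Order $d-1$ does not suffice, and for fixed $d$ the number of tests, $\Theta(n^{d+1})$, is optimal among adaptive algorithms that use pairwise tests of any fixed order.**

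***Index Terms*—Feature selection, Markov blanket, data efficiency, low-order independence tests, hidden variables.**

## I. Introduction

The Markov blanket $MB(T)$ of a target $T$ is the smallest feature set that makes all other features irrelevant to $T$ [1, 2]. It is usually learned by conditional independence (CI) tests. The *order* of a test is the size of its conditioning set, and the contingency table behind a test grows exponentially with its order.

GS [3] and IAMB [4] condition on a whole candidate blanket. PCMB [5] and IPC-MB [6] use the topology around $T$ to save data. In particular, Fu and Desmarais [6] remove each negative by the lowest-order test they can find. They identify descendants of $T$ as the false positives that survive the first search, and they measure cost in CI tests and data passes. Their work raises the question of how low the order of an exact algorithm can be.

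Descendants are the obstacle. Consider the network on $n=m+2\ge4$ variables with arcs

$$T\to C_i\to Y,\qquad i=1,\dots,m. \tag{1}$$

Every conditional probability table that mentions $T$ has at most two variables. Yet the only set separating $Y$ from $T$ is $\{C_1,\dots,C_m\}$. All the algorithms above, and PC [7], need a test of order $n-2$ to leave $Y$ out.

Later work does not remove this obstacle. MARVEL [8] and recent local methods for hidden variables [9] rely on a blanket-learning step. GAS [10] reduces the number of tests, but conditions on ancestral sets of unbounded size. The closest work is LOCI [11] and $k$-PC [12], which use tests of bounded order and describe all networks consistent with the answers. LOCI can even delete some edges without a separating set. Both must still keep $T-Y$ as a possible edge in (1) at every order below $n-2$. For undirected networks, the order needed to learn the graph is known to be governed by the number of disjoint paths between two nodes [13].

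We prove that one local bound is enough. Let $w(T)$ be the largest number of parents of $T$ or of a child of $T$. Definition 2 extends this to hidden confounders. Assume that a bound $d\ge w(T)$ is known, that $d\ge1$, and that the tests reflect the graph correctly. Then:

- Tests of order at most $d$ that involve $T$ determine $MB(T)$, in one data pass (Theorem 4). There is no restriction on the size of the blanket, the number of children, or the degrees elsewhere. In (1), order one suffices.
- For positive discrete distributions, the same low-dimensional marginals give the optimal classifier in closed form (Corollary 1).
- Order $d$ is necessary. For fixed $d$, the number of tests is within a factor $1+2/d+o(1)$ of the best possible for pairwise tests of that order (Theorem 5).

To our knowledge, no earlier exact guarantee bounds the order by any function of $w(T)$ alone. The new step is Theorem 3. It shows that a false candidate that cannot be refuted by a small separating set always has a different low-order refutation: accepting it would force a family of $T$ to be too large.

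Section II gives the background and the algorithm, LO-MB (Low-Order Markov Blanket). Section III proves it correct. Section IV studies its efficiency, and Section V concludes.

## II. Theory Foundation and Overall Description

### A. Theory Foundation

Let $U$ be the set of $n$ observed variables, and let $G$ be an acyclic directed mixed graph on $U$. It has arcs $X\to Y$, no directed cycle, and possibly edges $X\leftrightarrow Y$ that represent hidden common causes [14]. A Bayesian network is the case without bidirected edges. We assume no selection bias.

The letters $B,C,T,X,Y,Z$ denote single nodes. The ancestors $An(\cdot)$ and descendants $De(\cdot)$ of a set include the set itself, and $Pa(\cdot)$ denotes its parents. A set $A$ is *ancestral* if $An(A)=A$. A *sink* of $A$ is a member with no child in $A$. Every sink of $An(W)$ belongs to $W$.

**Definition 1 (Family)** A *district* of an ancestral set $A$ is a connected component of the bidirected edges within $A$, with isolated nodes counted as components. The *family* of a district $\Delta$ is $\Delta\cup Pa(\Delta)$. We write $Fa(X,A)$ for the family of the district containing $X$. The undirected graph $M(A)$ on $A$ joins two nodes when they belong to a common family of $A$.

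In a Bayesian network, a family is a node with its parents, and $M(A)$ is the moral graph. For ancestral sets $A\subseteq A'$, we have $Fa(X,A)\subseteq Fa(X,A')$, and $M(A)$ is a subgraph of $M(A')$. We use this monotonicity throughout.

For disjoint sets, $I(V,V'\mid S)$ means that $S$ m-separates $V$ from $V'$ in $G$. In a Bayesian network this is d-separation. By definition, it holds exactly when $I(X,Y\mid S)$ holds for all $X\in V$ and $Y\in V'$. In particular, it holds if $V'$ is empty.

**Theorem 1** (Richardson [14]) $I(V,V'\mid S)$ holds if and only if every path from $V$ to $V'$ in $M(An(V\cup V'\cup S))$ meets $S$.

It follows that $MB(T)$, the smallest set separating $T$ from all remaining variables, is the set of neighbors of $T$ in $M(U)$.

**Definition 2 (Local Width)** The local width $w(T)$ is one less than the size of the largest family of $U$ that contains $T$.

We fix $d$ with $1\le d\le n-2$ and assume $w(T)\le d$. By monotonicity,

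$$T\in Fa(X,A)\quad\Longrightarrow\quad |Fa(X,A)|\le d+1. \tag{2}$$

**Definition 3 ($d$-Test)** A *$d$-test* asks whether $I(X,Y\mid S)$ holds, where $|S|\le d$ and $T\in\{X,Y\}\cup S$.

A distribution $P$ is *Markov* to $G$ if every separation in $G$ is an independence in $P$. It is *faithful* if the converse also holds. We need the converse only for $d$-tests.

The next lemma is the local Markov property of [14].

**Lemma 1** A sink $B$ of an ancestral set $A$ belongs to only one family of $A$, namely $F=Fa(B,A)$. Moreover, $I(B,A\setminus F\mid F\setminus\{B\})$.

*Proof.* Since $B$ is a parent of no node in $A$, it belongs only to the family of its own district. Its neighbors in $M(A)$ are therefore $F\setminus\{B\}$, and Theorem 1 applies. ∎

For any node $X$, put

$$A_X=(U\setminus De(X))\cup\{X\},\qquad R_X=Fa(X,A_X)\setminus\{X\}.$$

The set $A_X$ is the largest ancestral set in which $X$ is a sink. In a Bayesian network, $R_X=Pa(X)$.

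**Definition 4 (Parametrizing Set)** A nonempty set $W$ is *parametrizing* if it is contained in a family of $An(W)$. We write $\mathcal P(T)$ for the collection of parametrizing sets that contain $T$.

These are the sets by which Hu and Evans [15] characterize Markov equivalence. By Lemma 1, a parametrizing set $W$ lies in $Fa(B,An(W))$ for every sink $B$ of $An(W)$. In a Bayesian network, $W$ is parametrizing exactly when one member has all the others as parents. There the pairs in $\mathcal P(T)$ give $PC(T)$, the parents and children of $T$.

**Lemma 2** Every set in $\mathcal P(T)$ has at most $d+1$ members, and the union of these sets is $MB(T)\cup\{T\}$.

*Proof.* Each such set lies in a family of $U$ containing $T$. Conversely, a family $F$ of $U$ is also a family of $An(F)$, so it is parametrizing. ∎

### B. Overall Architecture

Like IPC-MB, LO-MB works by removing false candidates. Its candidates are small sets $W$ containing $T$, and it removes a candidate on either of two kinds of evidence.

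**Definition 5 (Split)** A *split* of $W$ consists of a set $S\subseteq U$ with $|S|\le d$ and a partition of $W\setminus S$ into nonempty sets $W_1,W_2$, such that $I(W_1,W_2\mid S)$ and either $T\in S$ or $W_1=\{T\}$.

**Definition 6 (Trap)** Let $T\in R\subseteq U$, $|R|\le d$ and $C\notin R$. Divide the nodes outside $R\cup\{C\}$ into

$$Ind=\{X: I(C,X\mid R)\},\qquad Dep=\{X:\neg I(C,X\mid R)\}.$$

The pair $(C,R)$ is a *trap* for $W$ if both of the following hold:

(a) Some $Y\in W\cap Dep$ and $Z\in Ind$ satisfy $\neg I(Y,Z\mid R)$.

(b) There are no $B\in W\cap Dep$ and $S$ such that

$$W\setminus\{B\}\subseteq S\subseteq U\setminus\{B\},\qquad |S|\le d,\qquad I\big(B,\;U\setminus(Dep\cup S)\mid S\big).$$

Condition (a) certifies that no node outside $Dep$ descends from $Y$. If $W$ lay in a small family, a lowest member of $W$ below $Y$ could be separated from those nodes by its own family. Condition (b) says that no member of $W\cap Dep$ can be separated in this way.

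Both definitions use only $d$-tests. In (b), this is because $B\ne T$, so that $T\in S$.

```
LO-MB(T: Target, D: Dataset, d: Bound on w(T))
{  // One data pass
1. count all tables on d+2 variables that include T;
2. answer all d-tests from these tables;
   // Remove false candidates
3. Kept = {};
4. for (each W with T ∈ W and |W| ≤ d+1) do
5.    if (W has no split and no trap) then
6.       Kept = Kept ∪ {W};
7.    end if
8. end for
9. return Kept and (union of the sets in Kept) \ {T};
}
```

Fig. 1. Pseudo code of LO-MB.

For example, take network (1) with $d=1$ and $W=\{T,Y\}$. This set has no split. The pair $(C_1,\{T\})$ gives $Dep=\{Y\}$ and $Ind=\{C_2,\dots,C_m\}$. Since $Y$ depends on $C_2$ given $T$, both (a) and (b) hold, and $W$ is removed.

## III. Specification and Proof of Soundness

### A. Keep True Candidates

We first show that LO-MB removes no member of $\mathcal P(T)$. For splits, this is essentially a known property of parametrizing sets [15].

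**Lemma 3** A set $W\in\mathcal P(T)$ has no split.

*Proof.* The set $W$ is a clique of $M(An(W))$, and hence of $M(An(W\cup S))$ for every $S$. By Theorem 1, $S$ cannot separate two nonempty sets that partition $W\setminus S$. ∎

The next lemma is a form of a known rule for detecting non-ancestors. It appears as an orientation rule in LOCI [11], and related rules appear in [10, 16].

**Lemma 4** In the notation of Definition 6, suppose that $Y\in Dep$, $Z\in Ind$ and $\neg I(Y,Z\mid R)$. Then $De(Y)\subseteq Dep$.

*Proof.* By Theorem 1, there is a path from $C$ to $Y$ avoiding $R$ in $M(An(\{C,Y\}\cup R))$. There is also a path from $Y$ to $Z$ avoiding $R$ in $M(An(\{Y,Z\}\cup R))$. If $Y\in An(\{C,Z\}\cup R)$, both paths lie in $M(An(\{C,Z\}\cup R))$. Together they contradict $I(C,Z\mid R)$. Hence $De(Y)$ is disjoint from $R\cup\{C\}$.

Now let $X\in De(Y)$. The graph $M(An(\{C,X\}\cup R))$ contains the first path, and also the edges of a directed path from $Y$ to $X$. Both avoid $R$, so $X\in Dep$. ∎

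**Theorem 2** If $w(T)\le d$, a set $W\in\mathcal P(T)$ has no trap.

*Proof.* Suppose that $(C,R)$ satisfies (a) with the node $Y\in W$. Follow arcs from $Y$ inside $An(W)$ until a sink $B$ is reached. Then $B\in W$. By Lemma 4, $De(B)\subseteq Dep$, and in particular $B\in Dep$.

Since $An(W)\subseteq A_B$ and $W$ is parametrizing,

$$T\in W\subseteq Fa(B,An(W))\subseteq Fa(B,A_B).$$

Thus $S=R_B$ contains $W\setminus\{B\}$, and $|S|\le d$ by (2). Also $U\setminus Dep\subseteq A_B\setminus\{B\}$. Lemma 1 gives $I(B,U\setminus(Dep\cup S)\mid S)$, so (b) fails. ∎

### B. Remove False Candidates

Throughout this subsection, **$W$ contains $T$, is not parametrizing, and has no split.** We construct a trap for it. Put

$$A=An(W),\qquad K=\{X\in A: T\in Fa(X,A)\}.$$

The set $K$ is a union of districts of $A$. It contains $T$ and all children of $T$ in $A$.

**Lemma 5** No sink of $A$ belongs to $K$.

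*Proof.* Suppose that $B\in K$ is a sink. Let $F=Fa(B,A)$ and $S=F\setminus\{B\}$. By (2), $|S|\le d$. Since $W$ is not parametrizing, $W\setminus F$ is nonempty. By Lemma 1, $S$ separates $W_1=\{B\}$ from $W_2=W\setminus F$. Either $T\in S$ or $B=T$, so this is a split, a contradiction. ∎

Choose $C\in K$ with no proper descendant in $K$, and put

$$R=R_C,\qquad E=A\setminus A_C.$$

Thus $E$ consists of the proper descendants of $C$ in $A$, and $E\cap K=\emptyset$. By Lemma 5, $T$ has a child in $A$. That child belongs to $K$, so $C\neq T$.

**Lemma 6** The following statements hold.

1. $W\cap E\neq\emptyset$.
2. $T\notin E$, and $T$ has no neighbor in $E$ in the graph $M(A)$.
3. $T\in R$ and $|R|\le d$.
4. For the pair $(C,R)$, we have $U\setminus Dep=A_C$. In particular, $W\cap Dep=W\cap E$.

*Proof.* (1) By Lemma 5, $C$ is not a sink of $A$. Some proper descendant of $C$ is therefore a sink of $A$, and it belongs to $W\cap E$.

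(2) Since $T\in K$, we have $T\notin E$. Let $\Delta$ be a district of $A$ whose family contains $T$, so that $\Delta\subseteq K$. If this family contained some $X\in E$, then $X$ or a child of $X$ would belong to $\Delta$. That node would lie in $E\cap K$, which is empty.

(3) The district of $C$ in $A$ lies in $K\subseteq A\setminus E\subseteq A_C$. It is connected by bidirected edges, so it lies within the district of $C$ in $A_C$. Hence $T\in Fa(C,A)\subseteq Fa(C,A_C)$. The claim follows from $C\ne T$ and the width bound (2).

(4) By Lemma 1, every node of $A_C\setminus(R\cup\{C\})$ belongs to $Ind$. Every node outside $A_C$ is reached from $C$ by a directed path. This path avoids $R$, so the node belongs to $Dep$. ∎

The next lemma is what makes order $d$ enough. A separator that isolates the lower part of $W$ with the help of $T$ can be turned into a separator from $T$ itself, with one member fewer.

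**Lemma 7** No set $S$ has all three of the following properties:

- $T\in S$ and $|S|\le d+1$;
- $V=W\setminus S$ is a nonempty subset of $E$;
- every path in $M(A)$ from $V$ to $A\setminus E$ meets $S$, possibly at its last node.

*Proof.* Suppose that $S$ is such a set, and let $S'=(S\cap A)\setminus\{T\}$. Then $|S'|\le d$ and $W\setminus S'=\{T\}\cup V$. The set $\{T\}\cup V\cup S'$ contains $W$ and lies in $A$, so its set of ancestors is exactly $A$.

Take any path in $M(A)$ from $V$ to $T$, and let $X$ be its first node outside $E$. By Lemma 6(2), $X$ exists and differs from $T$. The segment ending at $X$ therefore avoids $T$. It meets $S$ by assumption and lies in $A$, so it meets $S'$.

Theorem 1 now gives $I(T,V\mid S')$. This is a split of $W$, a contradiction. ∎

**Theorem 3** If $w(T)\le d$, every set that contains $T$ and is not parametrizing has a split or a trap.

*Proof.* Let $W$ be such a set with no split, and let $(C,R)$ be as above. By Lemma 6(3), this pair is eligible in Definition 6. We verify the two conditions, using Lemma 6(4) in both.

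*Condition (a).* Put $V=W\cap E=W\cap Dep$, which is nonempty by Lemma 6(1). If (a) fails, then $I(V,Ind\mid R)$. By definition, $I(C,Ind\mid R)$ also holds. There are two cases.

1. $W$ meets $Ind$. Then $W_1=W\cap Ind$ and $W_2=V\cup(W\cap\{C\})$ partition $W\setminus R$, and $R$ separates them. Since $T\in R$, this is a split, a contradiction.

2. $W$ does not meet $Ind$. Put $S=R\cup\{C\}$. Then $T\in S$, $|S|\le d+1$ and $W\setminus S=V$. As $C$ is an ancestor of $V$, the set $An(V\cup Ind\cup R)$ contains $W$, and hence contains $A$. By Theorem 1, every path in $M(A)$ from $V$ to $Ind$ meets $R$. Every node of $A\setminus E$ outside $Ind$ belongs to $S$. Thus $S$ contradicts Lemma 7.

*Condition (b).* Suppose that $B$ and $S$ of the kind excluded by (b) exist. Then $T\in S$ and $W\setminus S=\{B\}\subseteq E$. Moreover, $I(B,A_C\setminus S\mid S)$.

Since $W\subseteq S\cup\{B\}$, the graph in which Theorem 1 evaluates this separation contains $M(A)$. Since $A\setminus E\subseteq A_C$, every path in $M(A)$ from $B$ to $A\setminus E$ meets $S$. This again contradicts Lemma 7.

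Hence $(C,R)$ is a trap for $W$. ∎

### C. Learn the Blanket and the Classifier

**Theorem 4** Let $G$ be an acyclic directed mixed graph with $w(T)\le d$, where $1\le d\le n-2$, and assume that all $d$-tests are answered correctly. Then LO-MB returns exactly $\mathcal P(T)$ and $MB(T)$. It uses one data pass and

$$\sum_{j=1}^{d+1}\binom{j+1}{2}\binom{n-1}{j} \tag{3}$$

tests, each of order at most $d$. For fixed $d$, the remaining computation takes $O(n^{2d+1})$ steps.

*Proof.* By Lemma 3 and Theorems 2 and 3, a candidate is kept exactly when it is parametrizing. By Lemma 2, every member of $\mathcal P(T)$ is a candidate, and the returned union is $MB(T)$.

A $d$-test is specified by choosing $j\le d+1$ variables besides $T$, and then choosing the tested pair among these $j+1$ variables. This gives (3). Each test can be answered from a table counted in Line 1.

There are $O(n^d)$ candidates, and $O(n^d)$ possible splits for each. There are $O(n^d)$ pairs $(C,R)$, and $O(n^d)$ triples $(W,B,S)$ with $T\in S$ as in (b). Each combination needs $O(n)$ look-ups. ∎

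Knowing $\mathcal P(T)$ also solves the prediction problem for which the blanket is sought. For a positive discrete distribution, define

$$\phi_W(x)=\sum_{J\subseteq W}(-1)^{|W\setminus J|}\log P(x_J).$$

The expansion of $\log P$ over parametrizing sets comes from the work on imsets [17, 18]. We include a short proof of the part that we use.

**Corollary 1** Under the assumptions of Theorem 4, let $P$ be positive, discrete and Markov to $G$. Then, as a function of $x_T$,

$$P(x_T\mid x_{U\setminus\{T\}})\ \propto\ \exp\sum_{W\in\mathcal P(T)}\phi_W(x).$$

The optimal classifier is thus determined by the output of LO-MB and by the marginals of $P$ on the sets tabulated in Line 1.

*Proof.* Möbius inversion gives $\log P(x)=\sum_{W\subseteq U}\phi_W(x)$, with $\phi_\emptyset=0$. We show that the non-parametrizing sets contribute zero in total. The remaining terms without $T$ then cancel on normalization.

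Fix a nonempty ancestral set $A$, and let $H$ be its set of sinks. Then $An(W)=A$ exactly when $H\subseteq W\subseteq A$. For $H\subseteq F\subseteq A$, Möbius inversion also gives

$$\sigma(F):=\sum_{H\subseteq W\subseteq F}\phi_W=\sum_{J\subseteq H}(-1)^{|H\setminus J|}\log P(x_J\mid x_{F\setminus H}).$$

Suppose first that $H$ lies in one district of $A$, with family $F$. The parametrizing sets with $An(W)=A$ are then those between $H$ and $F$. All neighbors of $H$ in $M(A)$ lie in $F$, so $I(H,A\setminus F\mid F\setminus H)$. Hence $\sigma(A)-\sigma(F)=0$.

Otherwise, two sinks $B,B'$ lie in different districts, and no $W$ with $An(W)=A$ is parametrizing. These sinks are not adjacent in $M(A)$. For each $J\subseteq H\setminus\{B,B'\}$, the set $(A\setminus H)\cup J\cup\{B,B'\}$ is ancestral, so $I(B,B'\mid(A\setminus H)\cup J)$. The terms of $\sigma(A)$ therefore cancel in groups of four. ∎

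## IV. Efficiency Study

### A. Order and Number of Tests

The following lower bounds need no hidden variables. They allow any pairwise test $I(X,Y\mid S)$, whether or not it involves $T$. Every Bayesian network has a faithful distribution [19], so all instances below can arise from data.

**Theorem 5** Let $d\ge1$.

1. If $n\ge d+3$, two Bayesian networks with $w(T)=d$ and different blankets agree on all tests of order less than $d$.
2. Let $k\ge d$ and $n\ge dk+3$. Suppose that an adaptive randomized algorithm makes at most $q$ tests, each of order at most $k$. If it finds $MB(T)$ with probability at least $1-\eta$ in every Bayesian network with $w(T)\le d$, then

$$q\ \ge\ \Big(1-\eta-\frac1{n-1}\Big)\frac{\binom{d+1}{2}}{\binom{k-d+2}{2}}\binom{n-1}{d+1}.$$

*Proof.* For $k\ge d$ and $n\ge k+3$, partition $U\setminus\{T\}$ into sets $H,L,Q$ with $|H|=d-1$ and $|L|=k-d+2$. Then $Q\ne\emptyset$. Order the nodes in the blocks $T,H,L,Q$. Include every forward arc, except those within $L$ and those from $T$ to $Q$. In this network,

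$$w(T)=d,\qquad MB(T)=H\cup L,\qquad |MB(T)|=k+1.$$

There are two kinds of nonadjacent pairs. Separating $T$ from a node of $Q$ requires all of $H\cup L$, and hence order above $k$. Two nodes of $L$ have common parents $\{T\}\cup H$ and common children $Q$. A test $I(X,Y\mid S)$ of order at most $k$ can therefore report independence only if

$$X,Y\in L\quad\text{and}\quad\{T\}\cup H\subseteq S\subseteq\{T\}\cup H\cup L. \tag{4}$$

In particular, no independence has order below $d$. Taking $k=d$ and two different choices of $H\cup L$ proves the first statement.

For the second, choose the partition uniformly at random. A fixed test of order $s$ can satisfy (4) only if $T\in S$ and $d\le s\le k$. Its other $s+1$ variables must lie in $H\cup L$, and $H$ must lie in $S\setminus\{T\}$. This has probability

$$p_s=\frac{\binom{k+1}{s+1}}{\binom{n-1}{s+1}}\cdot\frac{\binom{s-1}{d-1}}{\binom{k+1}{d-1}}.$$

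For $d\le s<k$,

$$\frac{p_{s+1}}{p_s}=\frac{k-s}{n-2-s}\cdot\frac{s}{s-d+1}\le\frac{kd}{n-2}\le1.$$

Every fixed test thus reports independence with probability at most

$$p_d=\frac{\binom{k-d+2}{2}}{\binom{d+1}{2}\binom{n-1}{d+1}}.$$

Fix the random choices of the algorithm, and follow it for at most $q$ tests while answering "dependent" each time. This gives a fixed list of tests and at most one output. The real run departs from this run with probability at most $qp_d$. The fixed output is correct with probability at most $1/\binom{n-1}{k+1}\le1/(n-1)$. Averaging over the random choices gives $1-\eta\le qp_d+1/(n-1)$. ∎

For fixed $d$, $k$ and $\eta<1$, the lower bound is $\Omega(n^{d+1})$, which matches (3). For $k=d$ and $\eta=0$, the ratio of (3) to the lower bound tends to $1+2/d$. Further data passes can therefore save only a constant factor in the worst-case number of bounded-order tests.

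The bound $d$ has to be supplied in advance. Adding the arc $T\to Y$ to network (1) puts $Y$ in the blanket and raises $w(T)$ to $m+1$. It changes no test of order below $m$. In both networks, the only such independences are $I(C_i,C_j\mid S)$ with $T\in S$ and $Y\notin S$.

### B. Data Efficiency

For discrete variables, measure dependence by

$$\delta_P(X,Y\mid S)=\sum_{x,y,s}\big|P(x,y,s)-P(x,s)P(y\mid s)\big|,$$

where $P(\cdot\mid s)$ is any distribution if $P(s)=0$.

**Theorem 6** Assume that $w(T)\le d$, that every variable takes at most $r$ values, and that $P$ is Markov to $G$. Assume also that $\delta_P\ge\gamma>0$ for every $d$-test that is not a separation in $G$. Declare independence when the empirical value of $\delta$ is below $\gamma/2$. Then LO-MB is exact with probability at least $1-\eta$, given

$$N\ \ge\ 128\,\gamma^{-2}\big(r^{d+2}+(d+1)\ln n+\ln(1/\eta)\big)$$

independent observations.

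*Proof.* Suppose that a true table $P$ and its empirical version $\hat P$ are at $\ell_1$ distance $\varepsilon$. The distance between $P(x,s)P(y\mid s)$ and its empirical version is at most

$$\varepsilon+\sum_{y,s}\big|\hat P(s)P(y\mid s)-\hat P(y,s)\big|\le3\varepsilon.$$

Hence $|\delta_{\hat P}-\delta_P|\le4\varepsilon$. All tests are therefore correct if every table in Line 1 has error below $\gamma/8$.

Apply Hoeffding's inequality to each subset of the cells of a table. The table has error at least $\gamma/8$ with probability at most $2^{r^{d+2}}e^{-N\gamma^2/128}$. There are at most $n^{d+1}$ tables, so a union bound and Theorem 4 finish the proof. ∎

Low order can enlarge the signal as well as shrink the tables. In network (1), let all variables take values $\pm1$. Let $T$ be uniform, let each $C_i$ independently equal $T$ with probability $3/4$, and let $\mathbb E[Y\mid C_1,\dots,C_m]=\sum_iC_i/(2m)$.

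For such variables, $\delta$ is the expected absolute conditional covariance. Direct calculation gives $\delta(C_i,Y\mid T)=3/(8m)$ and

$$\mathbb E[TC_i]=\tfrac12,\qquad \mathbb E[TY]=\mathbb E[C_iC_j]=\tfrac14\ \ (i\ne j),\qquad \mathbb E[C_iY]=\tfrac18+\tfrac3{8m}.$$

Since $\mathbb E[\mathrm{Cov}(T,X\mid Z)]=\mathbb E[TX]-\mathbb E[TZ]\,\mathbb E[XZ]$, every test of order at most one with $T$ in the tested pair has $\delta\ge3/32$. Theorem 6 thus applies with $\gamma=3/(16m)$, and $O(m^2\log m)$ observations suffice for any fixed $\eta$.

In contrast, IPC-MB with correct answers reaches the test of $T$ and $C_1$ given $C_2,\dots,C_m$. It must detect this dependence in order to keep $C_1$. The majority vote of the conditioning variables differs from $T$ with probability at most $e^{-(m-1)/8}$. That test therefore has $\delta\le4e^{-(m-1)/8}$.

Table 1. Behavior on network (1) with correct tests.

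| Method | Largest order | Excludes $Y$? |
|---|---|---|
| GS, IAMB, PCMB, IPC-MB, PC | $n-2$ | Yes |
| LOCI, $k$-PC | any $k<n-2$ | No |
| LO-MB, given $d=1$ | $1$ | Yes |

## V. Conclusion

Under faithfulness and a known bound $d$ on the local width, the order needed to learn the Markov blanket is exactly $d$ in the worst case. It does not depend on the size of the blanket or on the rest of the network, and hidden confounding outside the families of the target is unrestricted. Descendants that no small set separates from the target can still be removed by low-order evidence. For fixed $d$, one data pass and an optimal $\Theta(n^{d+1})$ tests suffice. The results do not cover selection bias, and the finite-sample guarantee requires a dependence margin for the $d$-tests.
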